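# When Exact Sums Are Private: A Fourier Criterion for Adaptive Queries without External Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask when exact answers to sum queries are private, if the only randomness is the adversary's uncertainty about $n$ independent records. For $m$ queries with values in $\{0,\dots,B\}$ we define a *margin*. It measures how far from constant, modulo $2\pi$, a linear combination of the queries must be if it separates two values of the target record. For $\epsilon\le1$ and $\delta\le\epsilon/8$, we prove that $(\epsilon,\delta)$-privacy requires margin at least $1/10$, and that margin $O(m\log(2nB)+\log(1/\delta))$ suffices. Sufficiency holds for adaptively chosen queries and needs no assumption on the records beyond independence. The first term is optimal up to a constant factor when $B=n^{\Omega(1)}$. The proof rests on a dimension-free ratio bound for point probabilities of sums of lattice vectors. The criterion yields auditors that answer exactly and preserve privacy, but they are not efficient. Under the learning with errors assumption this is unavoidable: no private polynomial-time auditor can answer even random counting queries exactly.

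## Categories and Subject Descriptors

H.2.0 [Database Management]: Security, integrity and protection; G.3 [Probability and Statistics]

## Keywords

noiseless privacy, sum queries, adaptive composition, query auditing, Harnack inequality

## 1. INTRODUCTION

Censuses, elections and many data mining systems publish exact totals, on the belief that a sum over many people hides each of them. Duan [8] set out to turn this belief into a guarantee in the style of differential privacy, with the records unknown to the adversary acting as noise. He proposed a condition on the smallest eigenvalue of the covariance matrix of the queries, and an online auditor that checks it. His argument replaces the sum by its Gaussian limit. He left open how to treat several queries without that reduction [8, Section 7.1].

The reduction loses essential information. Three counting queries can have covariance $I/4$ and still reveal a record through the parity of their answers (Section 4.1). Exact answers may also leak through complicated nonlinear tests, and an adaptive analyst can aim each query at whatever uncertainty remains. One would like a single criterion that accounts for all such attacks.

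In this paper we give one, for independent records and bounded integer-valued queries. A *modular attack* takes one real linear combination of the answers and reduces it modulo $2\pi$. The margin $\Gamma$ measures how well the other records mask the best such attack. Our main theorem states that, for $\epsilon\le1$ and $\delta\le\epsilon/8$,

$$\Gamma\ge C_0\big(m\ln(3nB)+\ln(1/\delta)\big)\ \Longrightarrow\ (\epsilon,\delta)\text{-privacy}\ \Longrightarrow\ \Gamma\ge \tfrac1{10},$$

with an absolute constant $C_0$. The first implication holds against adaptive analysts of unlimited computing power, provided every list of queries they can generate has this margin. Thus, up to the displayed factor, modular attacks are the only attacks on exact sums. For i.i.d. records, this determines the number of records that any given queries need, up to a factor nearly linear in $m$. A gap of order $m\log B$ is unavoidable (Section 7.1).

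The main tool is a probability inequality. Fourier decay normally bounds the *difference* between a distribution and its translate, whereas privacy requires a bound on their *ratio*. We show that a sum of four independent lattice vectors converts the first kind of bound into the second, with constants that do not depend on the dimension.

We then turn to auditing. The criterion gives a simulatable auditor when the distribution is public, and a data-driven auditor for i.i.d. records when it is not. Both release exact sums over the whole database. Under a standard cryptographic assumption, no efficient auditor can match them.

## 2. PRELIMINARIES

A database consists of a *target* $d_0$ and further records $d_1,\dots,d_n$, all in a domain $D$. We write $i=\sqrt{-1}$, and $\|y\|$ for the distance from a real number $y$ to $2\pi\mathbb Z$.

We use two Chernoff bounds for a sum $X$ of independent $[0,1]$-valued variables. If $EX\ge\mu$ then $\Pr[X\le\mu/2]\le e^{-\mu/8}$. If $EX\le\mu$ then $\Pr[X\ge2\mu]\le e^{-\mu/3}$.

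### 2.1 Sum Queries

A query is a measurable function $g_j:D\to\{0,\dots,B\}$, and its answer is $\sum_{t=0}^n g_j(d_t)$. Counting queries have $B=1$. Queries with values in $[0,1]$ and $b$ bits of precision have $B=2^b$ after scaling. A record may contain its own index, so sums over chosen subsets of rows are included. We regard a list $g$ of at most $m$ queries as one vector-valued function.

### 2.2 Adversary Model

The records $d_1,\dots,d_n$ are independent. Their distributions are arbitrary, may differ, and are known to the analyst. A compromised record is a point mass.

The analyst receives at most $m$ answers, and chooses each query from its own coins and the earlier replies. Its *view* consists of its coins and all replies.

### 2.3 Privacy

DEFINITION 1. *An interaction is $(\epsilon,\delta)$-private for a pair $x,x'\in D$ if, for every set $E$ of views,*
$$\Pr[\mathrm{view}\in E\mid d_0=x]\le e^{\epsilon}\Pr[\mathrm{view}\in E\mid d_0=x']+\delta,$$
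*and likewise with $x$ and $x'$ exchanged. It is $(\epsilon,\delta)$-private if this holds for all pairs.*

This is the inequality of differential privacy [11] with the probability taken also over the other records, as in [3, 5, 8]. To protect a whole database, one lets each record in turn be the target. Unless stated otherwise,

$$0<\epsilon\le1,\qquad 0<\delta\le\epsilon/8,\qquad k=m\ln(3nB)+\ln(1/\delta),\qquad C_0=40000.$$

We have not optimized $C_0$.

## 3. RELATED WORK

Bhaskar et al. [3] formalized noiseless privacy and analyzed Boolean queries on nearly uniform data and linear queries on Gaussian data. Bassily et al. [2] and Desfontaines et al. [7] refined the definitions and studied particular statistics. Grining and Klonowski [14] treat a single sum by normal approximation, with $\delta$ polynomial in $1/n$. General composition has been obtained by refreshing the database between queries [3], or by answering different queries on disjoint parts of it [5]. We know of no earlier two-sided criterion for arbitrary queries and independent records, nor of a sufficient one at this generality for adaptive exact answers on one fixed database.

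Simulatable auditing is due to Kenthapadi, Mishra and Nissim [18]. Kleinberg, Papadimitriou and Raghavan [19] proved worst-case hardness of auditing for full disclosure. Hiding queries from an efficient mechanism by encryption is familiar from lower bounds such as [23]. Our data-driven auditor follows the propose-test-release pattern [10] and uses the sparse vector technique [12]. Our count of transcripts is the description-length argument of adaptive data analysis [9].

The quantity behind the margin goes back to Halász's work on concentration functions [15]. Fourier conditions for near-invariance under translation appear in lattice smoothing [20] and linear sketching [17]. Gradient estimates for random walks along their generators appear in [16]. A key ingredient of our proof is that Cauchy variables can add up to a nonzero constant. This was found by Chen and Shepp [6] and made sharp by Puccetti et al. [21]. Its use for ratio bounds appears to be new.

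## 4. PRIVACY AND COVARIANCE

### 4.1 A Parity Vulnerability

Let a record be $(r,r',h)$, where $r,r'$ are fair bits, $h$ is a sensitive bit, and the three are independent. Ask the counting queries

$$r,\qquad r',\qquad r\oplus r'\oplus h.$$

These are pairwise independent fair bits, so their covariance is $I/4$. The eigenvalue inequality of [8] therefore holds for all large $n$.

However, the total of the three answers is congruent modulo 2 to the number of records with $h=1$. If $\Pr[h=1]\le n^{-2}$, this parity equals the target's bit with probability at least $1-1/n$. So no test based on the covariance and $n$ alone can safely accept even the covariance $I/4$.

### 4.2 The Margin

For a list $g$ and a real vector $\theta$, put

$$w_t(\theta)=1-\big|E\,e^{i\theta\cdot g(d_t)}\big|^2=E\big[1-\cos\big(\theta\cdot(g(d_t)-g(d_t'))\big)\big],\qquad W_g(\theta)=\sum_{t=1}^n w_t(\theta),$$

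where $d_t'$ is an independent copy of $d_t$. Each $w_t$ lies in $[0,1]$. It vanishes exactly when $\theta\cdot g(d_t)$ is almost surely constant modulo $2\pi$.

DEFINITION 2 (MARGIN). *Fix a pair $x,x'$ and let $v=g(x)-g(x')$. The margin at scale $\beta$ is*
$$\Gamma_g(\beta)=\min\{W_g(\theta):\ \|\theta\cdot v\|\ge\beta\},$$
*with $\min\emptyset=\infty$. We write $\Gamma_g^*$ for the minimum of $\Gamma_g(\epsilon)$ over all pairs.*

Appending a query cannot increase the margin. Near $\theta=0$, $w_t(\theta)$ agrees to second order with the variance of $\theta\cdot g(d_t)$, so the covariance describes one small neighborhood of the torus. The attack above lives elsewhere, at $\theta=(\pi,\pi,\pi)$, where $W_g\le4/n$.

LEMMA 1. *For $0<\beta\le2$ and every integer $r\ge1$, $\Gamma_g(\beta)\le r^2\,\Gamma_g(\beta/r)$.*

PROOF. Suppose $\|\theta\cdot v\|\ge\beta/r$, and let $j\le r$ be the least positive integer with $j\|\theta\cdot v\|\ge\beta$. Either $j=1$ or $j\|\theta\cdot v\|<2\beta\le2\pi-\beta$. In both cases $\|j\theta\cdot v\|\ge\beta$. Since $1-\cos jy\le j^2(1-\cos y)$, we have $W_g(j\theta)\le r^2W_g(\theta)$. □

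## 5. PRIVACY OF SUM QUERIES

### 5.1 A Probability Tool

The following Harnack-type inequality takes the place of the central limit theorem.

THEOREM 1 (RATIO BOUND). *Let $Y_1,\dots,Y_4$ be independent random vectors in $\mathbb Z^m$. Let $v\in\mathbb Z^m$, $0<\beta\le1/8$ and $\eta\ge0$. Suppose that $|Ee^{i\theta\cdot Y_j}|\le\eta$ for each $j$ whenever $\|\theta\cdot v\|\ge\beta$. Then $S=Y_1+\dots+Y_4$ satisfies, for every $s$ and both signs,*
$$\Pr[S=s]\le e^{14\beta}\Big(\Pr[S=s\pm v]+(10/\beta)^4\,\eta\Big).$$

Nothing is assumed about moments, supports or the dimension. Some convolution is needed, since a single nonnegative band-limited function, such as a Fejér kernel, can have zeros.

We use two classical facts. The *Poisson–Jensen inequality* [13, Chapter II] says that a bounded analytic function on the upper half-plane has log-modulus at most the Poisson integral of its boundary log-modulus. Suppose $f$ is entire and $|f(z)|\le Ae^{\sigma|\mathrm{Im}\,z|}$. Applying the inequality to $e^{i\sigma z}f(z)$, and to its analogue on the lower half-plane, gives

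$$\ln|f(a\pm iy)|\le\sigma y+E\ln|f(a+yC)|\qquad(a\in\mathbb R,\ y>0),\tag{1}$$

where $C$ is a standard Cauchy variable. *Bernstein's inequality* [4, Section 11.3] says that an entire function $h$ of exponential type at most $\tau$ that is integrable on $\mathbb R$ satisfies $\|h'\|_{L^1}\le\tau\|h\|_{L^1}$.

The next lemma is a case of [21, Theorem 4.2]. We include a short construction.

LEMMA 2. *There are dependent standard Cauchy variables $C_1,\dots,C_4$ whose sum is identically $(4\ln3)/\pi$.*

PROOF. Let $Z_1,\dots,Z_4$ be independent totally skewed 1-stable variables, with characteristic function $\psi(\omega)=\exp(-|\omega|-\frac{2i}{\pi}\omega\ln|\omega|)$. The variables $U_j=\sum_lZ_l-4Z_j$ add up to zero. Each has characteristic function
$$\psi(\omega)^3\psi(-3\omega)=\exp\big(-6|\omega|+\tfrac{6i\ln3}{\pi}\,\omega\big).$$
Take $C_j=(\ln3)/\pi-U_j/6$. □

LEMMA 3. *Let $0<\sigma<1$. If $h$ is entire of exponential type at most $2\sigma$ and integrable on $\mathbb R$, then for every real $u$,*
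$$\sum_{b\in\mathbb Z}|h(b+u)|\le(1-\sigma)^{-1}\sum_{b\in\mathbb Z}|h(b)|.$$

PROOF. The function $T(u)=\sum_b|h(b+u)|$ has period 1 and mean $\|h\|_{L^1}$. Its total variation over a period is at most $\|h'\|_{L^1}\le2\sigma\|h\|_{L^1}\le2\sigma\max T$. The oscillation of a periodic function is at most half its variation, so $\max T-\min T\le\sigma\max T$. □

The core of Theorem 1 is its one-dimensional case without error term.

LEMMA 4. *Let $0<\sigma\le1/4$. Let $f_1,\dots,f_4:\mathbb Z\to[0,\infty)$ be summable, and suppose that each $\hat f_j(\omega)=\sum_af_j(a)e^{i\omega a}$ vanishes for $\sigma\le|\omega|\le\pi$. Then $F=f_1*f_2*f_3*f_4$ satisfies $F(a)\le e^{7\sigma}F(a\pm1)$ for every $a$.*

PROOF. Extend $f_j$ to an entire function by
$$f_j(z)=\frac1{2\pi}\int_{-\sigma}^{\sigma}\hat f_j(\omega)e^{-i\omega z}\,d\omega .$$
This function is square integrable on $\mathbb R$ and bounded by a constant times $e^{\sigma|\mathrm{Im}\,z|}$. It may be negative between the integers.

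*Step 1: move off the real line.* For complex $z$, the sequence $a\mapsto f_j(a+z)$ has transform $\hat f_j(\omega)e^{-i\omega z}$. It is summable, because it is the convolution of $f_j$ with the Fourier coefficients of a smooth periodic function equal to $e^{-i\omega z}$ on $[-\sigma,\sigma]$. Multiplying transforms shows that, whenever $z_1+\dots+z_4=0$,
$$F(a)=\sum_{a_1+\dots+a_4=a}\ \prod_jf_j(a_j+z_j).\tag{2}$$
Take $(z_1,\dots,z_4)=(iy,iy,-iy,-iy)$ with $y=\pi/(4\ln3)$.

*Step 2: return with a shift.* By Lemma 2, negating the variables if necessary, we may choose standard Cauchy variables with $y(C_1+\dots+C_4)=\pm1$, for either sign. Apply (1) to the $j$th factor with $C=C_j$. Add the four inequalities, exponentiate, and use Jensen's inequality:
$$\prod_j|f_j(a_j+z_j)|\le e^{4\sigma y}\,E\prod_j|f_j(a_j+yC_j)|.$$
Define
$$H(\zeta)=f_1(\zeta_1)f_2(\zeta_2)f_3(\zeta_3)f_4(a\pm1-\zeta_1-\zeta_2-\zeta_3),\qquad u=y(C_1,C_2,C_3).$$
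Summing the last inequality in (2) gives
$$F(a)\le e^{4\sigma y}\,E\sum_{b\in\mathbb Z^3}|H(b+u)|.$$

*Step 3: return to the integers.* Fix two arguments of $H$ at real values. In the remaining argument, $H$ has exponential type at most $2\sigma$. It is integrable, being a product of two square integrable functions. Three applications of Lemma 3 give, for every real $u$,
$$\sum_b|H(b+u)|\le(1-\sigma)^{-3}\sum_b|H(b)|=(1-\sigma)^{-3}F(a\pm1).$$
The equality uses nonnegativity on the integers. Finally, $4\sigma y\le3\sigma$ and $-3\ln(1-\sigma)\le4\sigma$. □

PROOF OF THEOREM 1. Assume $v\ne0$, since otherwise there is nothing to prove. We majorize each distribution by a function that is exactly band-limited along every line in direction $v$.

Let $\kappa_\sigma$ be the Fejér kernel on $\mathbb Z$, whose transform on $[-\pi,\pi]$ is $(1-|\omega|/\sigma)_+$. It is nonnegative, has sum 1, and satisfies $\kappa_\sigma(0)=\sigma/2\pi$. Put $L=2\kappa_{2\beta}-\kappa_\beta$. Then $\|L\|_1\le3$ and $0\le\hat L\le1$. Moreover $\hat L=1$ on $[-\beta,\beta]$, and $\hat L=0$ for $2\beta\le|\omega|\le\pi$. For a kernel $K$ on $\mathbb Z$ and a function $Q$ on $\mathbb Z^m$, write $(K\star Q)(s)=\sum_aK(a)Q(s-av)$.

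Let $Q_j$ be the mass function of $Y_j$, and let $\rho_j=Q_j-L\star Q_j$. The transform of $\rho_j$ is $(1-\hat L(\theta\cdot v))\,Ee^{i\theta\cdot Y_j}$, which has modulus at most $\eta$ everywhere. Hence $\|\rho_j\|_\infty\le\eta$. Also $\|\rho_j\|_1\le4$. Define
$$R_j=L\star Q_j+\frac\pi\beta\,\kappa_{2\beta}\star|\rho_j|.$$
Since $(\pi/\beta)\kappa_{2\beta}(0)=1$, we have $R_j\ge L\star Q_j+|\rho_j|\ge Q_j$. Furthermore,
$$\|R_j-Q_j\|_\infty\le(1+\pi/\beta)\eta\le4\eta/\beta,\qquad\|R_j\|_1\le1+4\pi/\beta\le13/\beta.$$
Let $P=Q_1*\dots*Q_4$ and $R=R_1*\dots*R_4$. Replacing one factor at a time gives
$$0\le R-P\le\frac{4\eta}\beta\sum_{l=0}^3(13/\beta)^l\le(10/\beta)^4\eta.\tag{3}$$

For every $r\in\mathbb Z^m$, the sequence $a\mapsto R_j(r+av)$ is nonnegative and summable. It is a sum of convolutions with $L$ and $\kappa_{2\beta}$, so it satisfies the hypothesis of Lemma 4 with $\sigma=2\beta$.

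Let $r_1,r_2,r_3$ run over coset representatives of $\mathbb Z^m/\mathbb Zv$, and put $r_4=s-r_1-r_2-r_3$. Then $a\mapsto R(s+av)$ is the sum, over these triples, of the convolution of the four sequences $a\mapsto R_j(r_j+av)$. Applying Lemma 4 to each term yields $R(s)\le e^{14\beta}R(s\pm v)$. Combine this with (3). □

### 5.2 A Fixed List of Queries

To apply Theorem 1, we split the records into four groups, each of which masks every modular attack.

LEMMA 5. *Let $g$ be a list of at most $m$ queries, let $I\subseteq\{1,\dots,n\}$, and let $v=g(x)-g(x')$. Suppose that the margin $\Gamma_g(\epsilon)$, computed from the records in $I$ alone, is at least $C_0k$. Then $S=\sum_{t\in I}g(d_t)$ satisfies, for every $s$,*
$$\Pr[S=s]\le e^\epsilon\Pr[S=s\pm v]+e^{-k}.$$

PROOF. Assume $v\ne0$. The margin is then at most $n$, so $m\le k\le n$. Put $\beta=\epsilon/14$ and $\Theta=\{\theta:\|\theta\cdot v\|\ge\beta\}$. Lemma 1 gives $\sum_{t\in I}w_t\ge C_0k/196\ge200k$ on $\Theta$.

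Cut the torus of frequencies into cubes of side $2\pi/(7nmB)$. There are at most $(7nmB)^m\le(3nB)^{2m}$ of them. Choose a point of $\Theta$ in each cube that meets $\Theta$. Within a cube, each $w_t$ varies by at most $1/n$.

Assign the records of $I$ to four groups independently and uniformly. At a chosen point, the sum of $w_t$ over a given group is at most $25k$ with probability at most $e^{-50k/8}$. Since $4(3nB)^{2m}\le e^{2k}$, some assignment avoids all these events. Each group then has $\sum w_t\ge25k-1$ throughout $\Theta$.

Let $Y_j$ be the sum of $g(d_t)$ over group $j$. On $\Theta$,
$$|Ee^{i\theta\cdot Y_j}|=\prod_{t\in\text{group }j}(1-w_t(\theta))^{1/2}\le2e^{-12k}.$$
Theorem 1 gives the factor $e^\epsilon$, with additive error at most $2e\,(140/\epsilon)^4e^{-12k}$. Now $e^k\ge8/\epsilon\ge8$ and $2e\cdot17.5^4<8^7$. The error is therefore at most $e^{7k+4k-12k}=e^{-k}$. □

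### 5.3 Adaptive Queries

THEOREM 2 (MAIN). *Let $d_1,\dots,d_n$ be independent, and fix a pair $x,x'$.*

*(a) If the exact answers to a fixed list $g$ are $(\epsilon,\delta)$-private for $x,x'$, then $\Gamma_g(\epsilon)\ge1/10$.*

*(b) Suppose that an adaptive analyst asks at most $m$ queries, and that every list $g$ it can generate has $\Gamma_g(\epsilon)\ge C_0k$. Then the exact answers are $(\epsilon,\delta)$-private for $x,x'$.*

PROOF. (a) Let $\Delta$ be the total variation distance between the two laws of the answer vector. Apply Definition 1 to an optimal event, and in the other direction to its complement. Adding the two inequalities gives $1+\Delta\le e^\epsilon(1-\Delta)+2\delta$. Hence $\Delta\le\epsilon/2+\delta\le5\epsilon/8$.

The two laws are translates of each other by $v$. Comparing their characteristic functions gives
$$|1-e^{i\theta\cdot v}|\prod_t(1-w_t(\theta))^{1/2}\le2\Delta\le1.25\,\epsilon.$$
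If $\|\theta\cdot v\|\ge2\epsilon$, the first factor is at least $2\sin\epsilon\ge1.68\,\epsilon$. Then $1-W_g(\theta)\le\prod_t(1-w_t(\theta))\le0.56$. So $\Gamma_g(2\epsilon)\ge0.44$, and Lemma 1 gives $\Gamma_g(\epsilon)\ge0.11$.

(b) It suffices to prove the claim for each value of the analyst's coins. Its strategy is then a decision tree. An answer has at most $(n+1)B+1\le3nB$ possible values, so the tree has at most $(3nB)^m$ leaves.

A leaf specifies a list $g$ and a vector $a$ of answers. By induction along its path, the leaf is reached exactly when $g(d_0)+S_g=a$, where $S_g=\sum_{t=1}^ng(d_t)$. Its probabilities under $x$ and $x'$ are therefore
$$\Pr[S_g=a-g(x)]\qquad\text{and}\qquad\Pr[S_g=a-g(x)+v].$$
Here $g$ is fixed by the leaf, so the summands are independent and no conditioning on earlier answers occurs. Lemma 5 compares the two probabilities in both directions. Summing over any set of leaves, the additive errors total at most $(3nB)^me^{-k}=\delta$. □

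For i.i.d. records the margin is proportional to $n$, and Theorem 2 becomes a statement about population size.

COROLLARY 1. *Let the records be i.i.d., let $g$ be a fixed list of $m$ queries with $g(x)\ne g(x')$, and put $N=n/\Gamma_g(\epsilon)$, which does not depend on $n$. The least $n$ for which the exact answers are $(\epsilon,\delta)$-private for $x,x'$ lies between $N/10$ and*
$$O\big(N\,(m\ln(2mBN)+\ln(1/\delta))\big).$$
*If $N=\infty$, no $n$ suffices.*

PROOF. The lower bound and the last claim follow from Theorem 2(a). For the upper bound, note that $N\ge1$. Put $X=m\ln(2mBN)+\ln(1/\delta)$ and $n=\lceil ANX\rceil$ with $A\ge2$. Then $k=O(X\ln A)$. So $n/N\ge C_0k$ when $A$ is a large absolute constant. □

Theorem 2 also shows how to repair the eigenvalue condition. Consider i.i.d. records and counting queries such that
$$w_1(\theta)\ge\lambda\min(|\theta|^2,1/m)\qquad\text{on all of }[-\pi,\pi]^m.$$
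A frequency in this cube with $\|\theta\cdot v\|\ge\epsilon$ has $|\theta|^2\ge\epsilon^2/m$, so $\Gamma_g^*\ge n\lambda\epsilon^2/m$. Thus $n\ge C_0mk/(\lambda\epsilon^2)$ suffices. Up to logarithms this is the rate $m^2/(\lambda\epsilon^2)$ proposed in [8]. It now holds at finite $n$, and adaptively if every list the analyst can generate meets the condition.

## 6. SIMULATABLE QUERY AUDITING

An auditor either answers a query exactly or denies it. Denials are part of the view and must be covered by the guarantee.

### 6.1 Public Distribution

Given a new query, the auditor appends it to the list of queries answered so far. It answers if the resulting list $g$ has $\Gamma_g^*\ge C_0k$, and otherwise denies and discards the query. It stops after $m$ answers.

THEOREM 3. *For independent records, this auditor is simulatable and $(\epsilon,\delta)$-private against every analyst. Suppose the records are i.i.d. and the auditor denies a query. Then exact answers to the rejected list would violate $(\epsilon,\delta)$-privacy with any number $n'\le n/(10C_0k)$ of non-target records.*

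PROOF. The decisions depend only on the queries and the distribution, so the analyst can compute them itself. The analyst and the auditor together form an analyst to which Theorem 2(b) applies. With $n'$ records, a rejected list has margin $(n'/n)\Gamma_g^*<1/10$ for some pair, and Theorem 2(a) applies. □

### 6.2 Unknown Distribution

The auditor of [8] consults the data instead of the distribution. This too can be done safely.

Let the non-target records be i.i.d., and let $n=3h$. The target may occupy any of the $n+1$ positions. Group the first $2h$ positions into $h$ pairs. Let $\Theta_g$ be the set of $\theta$ such that $\|\theta\cdot(g(x)-g(x'))\|\ge\epsilon$ for some $x,x'\in D$. Define the score
$$\hat\Gamma_g=\min_{\theta\in\Theta_g}\ \sum_{\text{pairs }(y,y')}\sin^2\frac{\theta\cdot(g(y)-g(y'))}2 .$$
Changing one record changes the score by at most 1.

Put $\alpha=(4/\epsilon)\ln((m+1)/\delta)$. The auditor draws independent Laplace variables, $\nu_0$ of scale $2/\epsilon$ and $\nu_1,\dots,\nu_m$ of scale $4/\epsilon$. It answers the $j$th query exactly, over the whole database, if
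$$\hat\Gamma_{(g_1,\dots,g_j)}+\nu_j>C_0k+1+2\alpha+\nu_0.$$
Otherwise it denies and halts. Its coins affect only the time at which it stops.

THEOREM 4. *For every distribution of i.i.d. records, this auditor is $(2\epsilon,4\delta)$-private. If every list the analyst can generate has $\Gamma_g^*\ge15C_0k+48\alpha$, then with probability at least $1-2\delta$ no query is denied.*

PROOF. Fix the analyst's coins. Its tree has at most $(3nB)^m$ query nodes, and there are at most $2(3nB)^m$ views. Except with probability $\delta$, all $|\nu_j|\le\alpha$. For fixed $\theta$, each pair not containing the target contributes an independent term of mean $W_g(\theta)/(2n)$.

*Weak lists are rarely answered.* Call $g$ weak if $\Gamma_g^*<3C_0k$. For a weak list, fix $\theta\in\Theta_g$ with $W_g(\theta)<3C_0k$. The pairs not containing the target then have total mean at most $C_0k/2$. So $\hat\Gamma_g>C_0k+1$ has probability at most $e^{-C_0k/6}$. A union bound over the nodes costs at most $\delta$. Hence, for any value of the target, the answered list is weak with probability at most $2\delta$.

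*The other views are private.* Choose a set $I$ of $h$ unpaired non-target records, and condition on all non-target records outside $I$. Consider a view whose answered list $g$ is not weak and whose answers are $a$. Under $d_0=x$ its probability is
$$p_x\cdot\Pr\Big[\sum_{t\in I}g(d_t)=a-g(x)-c\Big].$$
Here $c$ is the contribution of the conditioned records. The factor $p_x$ is the probability that the noisy comparisons, run on the fixed queries of this view, make the decisions it records. The probability factors in this way because the scores do not involve $I$.

The comparisons form the AboveThreshold algorithm for scores of sensitivity 1, so $p_x\le e^\epsilon p_{x'}$ [12, Theorem 3.23]. The margin of the records in $I$ is at least $\Gamma_g^*/3\ge C_0k$, so Lemma 5 applies to the second factor. The probability of the view under $x$ is thus at most $e^{2\epsilon}$ times that under $x'$, plus $e^{-k}$. These errors total at most $2\delta$. Averaging over the conditioned records and adding the weak views proves privacy.

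*Utility.* A list with $\Theta_g$ empty always passes. For any other list the hypothesis forces $m\le n$. Use the cubes from Lemma 5, with one point of $\Theta_g$ in each cube that meets it. At each chosen point, the non-target pairs have total mean at least $\Gamma_g^*/6-1/2$. Their sum exceeds half of this bound except with probability $e^{-C_0k/4}$. There are at most $e^{3k}$ combinations of a node and a point.

So, except with probability $\delta$, every list has $\hat\Gamma_g\ge\Gamma_g^*/12-2>C_0k+1+4\alpha$. If also all $|\nu_j|\le\alpha$, every comparison passes. □

### 6.3 Efficient Auditing Is Impossible

Both auditors minimize over an $m$-dimensional torus, and a grid search takes time exponential in $m$. We now show that no efficient test, whether based on singular values or on anything else, can replace them.

We assume hardness of *learning with errors* (LWE) [22] with polynomial modulus, in the following form. Fix any constant $c\ge3$, and let $q$ be the least power of two above $\ell^c$. Choose $s$ uniformly in $\mathbb Z_q^\ell$. A sample is $(a,\langle a,s\rangle+e)$, where $a$ is uniform in $\mathbb Z_q^\ell$ and $e$ is a discrete Gaussian of width $2\sqrt\ell$, truncated to $[-\ell,\ell]$. The assumption is that no probabilistic polynomial-time algorithm distinguishes polynomially many samples from uniform ones.

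THEOREM 5. *Assume LWE, and fix $0<\gamma<1/2$ and $0<\epsilon\le1$. There is a sequence of parameters $n\to\infty$ and $m\le n^\gamma$ with the following properties. Records are uniform on $D=\{1,\dots,n^2\}$, and queries are given as truth tables.*

*(i) With probability $1-o(1)$, the auditor of Theorem 3 with $\delta=2^{-m}$ answers all of $m$ independent uniformly random counting queries.*

*(ii) Consider any probabilistic polynomial-time auditor, which may read the database. Suppose it answers all $m$ random queries exactly with probability at least $1/2$, over the queries, its coins and a uniform database. Then for large $n$ it is not $(\frac12\ln n,\frac14)$-private.*

PROOF. Take an integer $c>1/\gamma$ and $n=\ell^c$. Let $q$ be the least power of two above $\ell^{c+2}$, and let $m=(\ell+1)\log_2q$. For large $\ell$ we have $m\le n^\gamma$ and $(n+1)\ell<q/4$.

(i) For $\theta\in[-\pi,\pi]^m$, put $\varphi(\theta)=n^{-2}\sum_{y\in D}e^{i\theta\cdot g(y)}$. Over the random queries, its mean has modulus $\prod_j\cos(\theta_j/2)\le e^{-|\theta|^2/8}$. Apply Hoeffding's inequality on a grid of mesh $1/(nm)$. With probability $1-o(1)$, $\varphi$ is everywhere within $O(\sqrt{m\ln n}/n)$ of its mean.

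Every $\theta\in\Theta_g$ in this cube has $|\theta|^2\ge\epsilon^2/m$. Hence
$$w_1(\theta)\ge1-|\varphi(\theta)|\ge\frac{\epsilon^2}{16m}-O\Big(\frac{\sqrt{m\ln n}}n\Big).$$
So $\Gamma_g^*=\Omega(n/m)$, which exceeds $C_0k=O(m\ln n)$. Every prefix of the list passes as well.

(ii) Choose $x\in D$ uniformly and let it be the value of the target. The analyst draws an LWE sample $(a_y,b_y)$ with error $e_y$ for each $y\in D$, and adds $q/2$ to $b_x$. Its queries map $y$ to the $m$ binary digits of $(a_y,b_y)$.

If the samples were uniform, these queries would be uniformly random and independent of the database. By the LWE assumption, the auditor therefore answers all of them with probability at least $1/2-o(1)$.

The exact digit counts determine $\sum_t(a_{d_t},b_{d_t})$ modulo $q$. Knowing $s$, the analyst obtains
$$\sum_{t=0}^ne_{d_t}+\frac q2\,\#\{t:d_t=x\}\pmod q.$$
The first sum has absolute value below $q/4$, so the parity of $\#\{t:d_t=x\}$ is revealed.

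Let $E$ be the event that all queries are answered and this parity is odd. Some non-target record equals $x$ with probability at most $1/n$. We can thus fix $x$ and the analyst's coins so that $\Pr[E\mid d_0=x]\ge1/2-o(1)$. For any $x'\ne x$ we have $\Pr[E\mid d_0=x']\le1/n$. Privacy would require $1/2-o(1)\le n^{-1/2}+1/4$, which fails for large $n$. □

## 7. DISCUSSION

### 7.1 Tightness

The gap between the two parts of Theorem 2 is real, even for fixed queries with well-conditioned covariance.

THEOREM 6. *Let $q\ge2$ and $m\ge1$ be integers, let $0<\epsilon\le1$, and put $\Lambda=m\ln q$. For every $n\ge m\Lambda/\epsilon^2$ there are i.i.d. records and $m$ fixed queries with $B=2q-1$ such that:*

1. *the covariance of $g/B$ is at least $I/16$;*
2. *$\Gamma_g^*\ge\Lambda/800$;*
3. *the exact answers are not $(1,1/2)$-private.*

PROOF. As in [1], choose a multiset $A$ of $M=\lceil9\Lambda\rceil\le11\Lambda$ vectors in $\{0,\dots,q-1\}^m$ such that
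$$\frac1M\sum_{h\in A}\cos\frac{2\pi\,\tau\cdot h}q\le\frac12\qquad\text{for every nonzero }\tau\in\mathbb Z_q^m.$$
By Hoeffding's inequality, a random choice fails with probability at most $q^me^{-M/8}<1$.

Put $p=\Lambda/(200n)\le\epsilon^2/(200m)$. A record is a pair $(r,h)\in\{0,1\}^m\times\{0,\dots,q-1\}^m$ with independent components, and $r$ is uniform. With probability $p$ the record is *active* and $h$ is uniform on $A$. Otherwise $h=0$. Let $g=qr+h$. The covariance of $g$ is at least $q^2I/4$, which gives claim 1.

For claim 2, write $\theta=(2\pi\tau+\xi)/q$ modulo $2\pi$, with $\tau\in\mathbb Z_q^m$ and $\xi\in[-\pi,\pi]^m$. Let $\psi$ be the average of $e^{i\theta\cdot h}$ over $A$. Then
$$1-w_1(\theta)=|1-p+p\psi|^2\prod_j\cos^2(\xi_j/2).$$
There are three cases.

- If $\|\xi\|_1\ge\epsilon/4$, then $|\xi|^2\ge\epsilon^2/(16m)\ge12p$. So $w_1\ge1-e^{-|\xi|^2/4}\ge p$.
- If $\|\xi\|_1<\epsilon/4$ and $\tau=0$, then $\|\theta\cdot v\|<\epsilon$ for every pair. Such $\theta$ does not enter the margin.
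- If $\|\xi\|_1<\epsilon/4$ and $\tau\ne0$, then $\mathrm{Re}\,\psi\le3/4$. So $w_1\ge p(1-p)/2\ge p/4$.

Hence $\Gamma_g^*\ge np/4=\Lambda/800$.

For claim 3, let $\mathcal R\subseteq\mathbb Z_q^m$ be the set of sums of at most $u=\lfloor\Lambda/20\rfloor$ elements of $A$, with repetition allowed. Then
$$|\mathcal R|\le\binom{M+u}u\le(221e)^{\Lambda/20}<q^{m/2}.$$
So there is some $h^*\notin\mathcal R-\mathcal R$. By Markov's inequality, at most $u$ records are active with probability at least $9/10$. In that case the answer vector modulo $q$ lies in $\mathcal R$ if the target is $(0,0)$. It lies in the disjoint set $h^*+\mathcal R$ if the target is $(0,h^*)$. Since $9/10>e/10+1/2$, privacy fails. □

When $B=n^{\Omega(1)}$, the term $m\ln(3nB)$ in Theorem 2(b) is therefore optimal up to a constant factor. For $B=3$ it is optimal up to a factor $O(\log n)$.

The term $\ln(1/\delta)$ is also needed. A single query on fair bits has $\Gamma_g(1)\ge n/5$. Yet privacy requires $\delta\ge2^{-n}$, since the answer 0 excludes one value of the target.

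### 7.2 Number of Queries

Let the records be i.i.d., and let $g$ consist of $m$ queries with nonsingular covariance $V$. For two independent records, $v^TV^{-1}v$ has mean $2m$, so some pair attains at least this value. Take $\theta=\epsilon V^{-1}v/(v^TV^{-1}v)$ for that pair. Since $w_1(\theta)\le\theta^TV\theta$, we obtain
$$\Gamma_g^*\le n\epsilon^2/(2m).$$

Consequently, more than $5\epsilon^2n$ such queries are never $(\epsilon,\delta)$-private. On the other side, Theorem 2(b) can certify at most $O(\epsilon\sqrt{n/\ln n})$ of them for all pairs.

The margin alone cannot certify many more. Theorem 6 with $q=2$ and $n$ of order $m^2/\epsilon^2$ gives a list that is not private, although its margin is within a constant factor of the maximum possible. Results for substantially more queries must use further structure.

## 8. CONCLUSION

For independent records and bounded integer-valued queries, resistance to modular attacks characterizes the privacy of exact sums up to a factor $O(m\log(2nB)+\log(1/\delta))$. The sufficient condition survives adaptive choice of the queries and can be enforced online. Under LWE, however, no efficient auditor can be private while answering random queries exactly. Dependent records, and natural classes of queries whose margin can be certified quickly, remain to be studied.
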